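# Deep Random ReLU Networks Are Reversible at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network can often be run backwards by transposing its weight matrices. Arora, Liang and Ma modeled this with a random generative network with ReLU units and dropout. They showed, for up to three layers, that the feedforward network with the transposed weights recovers the hidden code, and conjectured a high-probability guarantee for every constant depth. We prove the conjecture, with bounds that also allow the depth to grow. Under a mild expansion condition, errors do not accumulate: after one deterministic rescaling, the deep network is as accurate as a single layer. We also find the exact expansion ratio below which the signal decays exponentially with depth, and give guarantees for all codes simultaneously and for non-Gaussian weights.

## 1 Introduction

Transposed weight matrices serve as approximate inverses throughout deep learning, for instance in layerwise pretraining [Hinton and Salakhutdinov, 2006], weight-tied autoencoders [Vincent et al., 2008] and feature visualization [Zeiler and Fergus, 2014]. For one layer with random weights, the near-orthogonality of the columns explains why this works. For many layers the explanation is incomplete, because each layer receives the errors of all the earlier ones.

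Arora et al. [2015] made the question precise. In their model a sparse code generates the input through random matrices, ReLU units and dropout. The network is *reversible* if one feedforward pass with the transposed matrices approximately returns the code. They proved reversibility with high probability for one layer. For two layers they bounded the entrywise error in mean square, and for three layers they needed a further restriction on the sparsity levels. They conjectured that high-probability bounds hold for any constant number of layers, and named the concentration of the composed nonlinear map as the obstacle. To our knowledge the conjecture has remained open.

In this paper we prove it and determine how depth affects reversibility. We make three contributions:

1. we give entrywise, high-probability reconstruction bounds at every depth, with or without dropout in the feedforward pass;
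2. we identify the critical expansion ratio at which the signal stops surviving arbitrary depth, which is about $2.27\log(1/\rho)$ when a small fraction $\rho$ of the units is kept; and
3. we extend the Euclidean guarantee to all codes simultaneously and, separately, to symmetric sub-Gaussian weights.

In short, the error made in one layer reaches the next only as a change of scale and of noise level, and it does not build up.

## 2 Preliminaries

We first review related work, and then fix the model and three elementary estimates.

### 2.1 Inversion of Random Networks

Arora et al. [2014] proved that sparsely connected random threshold networks are denoising autoencoders. Random ReLU generators can be inverted by gradient methods [Hand and Voroninski, 2018; Daskalakis et al., 2020] or by layerwise optimization [Lei et al., 2019; Aberdam et al., 2020]. Joshi et al. [2021] invert them by repeatedly applying the linear product of the transposed matrices. These inversion methods are iterative, whereas reversibility concerns a single pass through a ReLU network.

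The closest work in technique is that of Li and Nguyen [2019]. Using Gaussian conditioning [Bolthausen, 2014; Bayati and Montanari, 2011], they showed that a random weight-tied autoencoder asymptotically outputs a multiple of its input plus Gaussian noise, and they studied phase transitions of the resulting scalar recursion. Our Proposition 1 uses the same conditioning, and Theorem 3.5 analyzes a recursion of the same kind. Their limit theorem fixes the depth and lets the widths grow proportionally. It does not give finite-size entrywise bounds, or cover layers whose active fraction vanishes.

### 2.2 The Generative Model and the Feedforward Network

Let $r(y)=y_+=\max(y,0)$, applied entrywise, and let $\|\cdot\|$ be the Euclidean or operator norm. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

Fix a depth $\ell\ge1$, widths $n_0,\dots,n_\ell$ and sparsity levels $1\le k_j\le n_j$, with $k_\ell$ an integer. Put $\rho_j=k_j/n_j$ and $N=\sum_j n_j$. A *code* is a nonnegative unit vector $h\in\mathbb R^{n_\ell}$ with at most $k_\ell$ nonzero entries.

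For $0\le j<\ell$, let $W_j\in\mathbb R^{n_j\times n_{j+1}}$ have i.i.d. $N(0,1)$ entries. Let $D_j$ and $Q_j$ be diagonal *masks* with i.i.d. Bernoulli$(\rho_j)$ and Bernoulli$(q)$ entries, where $q\in[1/2,1]$. All these matrices are independent. The generative model of Arora et al. [2015] is
$$h_\ell=h,\qquad h_j=\frac2{k_j}D_j\,r(W_jh_{j+1}),\qquad x=h_0. \tag{1}$$
The feedforward network starts from $f_0=x$ and computes
$$v_j=q^{-1}Q_jf_j,\qquad p_{j+1}=W_j^Tv_j,\qquad f_{j+1}=r(p_{j+1}-b_{j+1}), \tag{2}$$
where the scalar bias $b_{j+1}$ is subtracted from every entry. The case $q=1$ has no dropout at inference.

The network is *plain* if all biases are constants, as in the conjecture. It is *normalized* if $b_j=\lambda_j\|v_{j-1}\|$ for $1\le j<\ell$, with the $\lambda_j$ and $b_\ell$ constant. Our bounds use
$$L_j=\log\frac{en_j}{k_j},\qquad \varepsilon_j=\sqrt{\frac{k_jL_j}{k_{j-1}}}\quad(\varepsilon_0=0),\qquad S=\sum_{j=1}^{\ell-1}\varepsilon_j. \tag{3}$$

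### 2.3 Thresholding and Concentration

For $w,\theta\ge0$ and $y\in\mathbb R$, treating $w>0$ and $w=0$ separately gives
$$|r(w+y-\theta)-w|\le2\theta\,\mathbf 1\{w>0\}+(|y|-\theta)_+. \tag{4}$$
For $\xi\sim N(0,1)$, $\lambda\ge0$ and $m>0$, shifting the density gives
$$\mathbb E(|\xi|-\lambda)_+^m\le e^{-\lambda^2/2}\,\mathbb E|\xi|^m. \tag{5}$$
Let $X_1,\dots,X_n$ be i.i.d. with $\mathbb E|X_1|^m\le\rho\,C_0^m\,m!$ for all integers $m\ge1$, and let $0<t\le k=\rho n$. Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10] gives
$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>3C_0\sqrt{kt}\Big)\le2e^{-t}. \tag{6}$$
We also use standard facts on Gaussian concentration, sub-Gaussian sums and nets [Vershynin, 2018].

## 3 Analysis

### 3.1 Layers as Gaussian Channels

We begin with an exact description of the feedforward pass. Fix a code and set
$$u_j=h_j/\|h_j\|,\qquad z_j=W_ju_{j+1},\qquad w_j=D_jr(z_j).$$
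Here and in the next proof, the direction of a zero vector is taken to be the first basis vector. Each bias $b_j$ may be any measurable function of the vectors computed before $f_j$.

**Proposition 1.** *The model can be realized together with vectors $\xi_j\in\mathbb R^{n_j}$, $1\le j\le\ell$, so that all the $z_j$ and $\xi_j$ are standard Gaussian, independent of each other and of the masks, and*
$$p_{j+1}=\big(\langle z_j,v_j\rangle-\|v_j\|\zeta_{j+1}\big)u_{j+1}+\|v_j\|\,\xi_{j+1},\qquad \zeta_j:=\langle\xi_j,u_j\rangle. \tag{7}$$
*As a function of these independent variables, $v_j$ depends on $z_j$ only through $D_jz_j$.*

*Proof.* Draw the masks, standard Gaussian vectors $z_j$ and standard Gaussian matrices $G_j$ independently. From the top down, define
$$h_j=\tfrac2{k_j}\|h_{j+1}\|\,D_jr(z_j),\qquad W_j=z_ju_{j+1}^T+G_j(I-u_{j+1}u_{j+1}^T).$$
Given the masks and $(z_i,G_i)_{i>j}$, the vector $u_{j+1}$ is fixed and $W_j$ is a standard Gaussian matrix. So the weights and masks have the required joint law, and (1) holds.

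The vector $v_j$ is determined by the masks, all the $z_i$, and $G_0,\dots,G_{j-1}$. Given these, $\xi_{j+1}=G_j^T(v_j/\|v_j\|)$ is standard Gaussian. This proves the independence claim and (7).

Iterating (7) expresses $v_j$ through the masks, $\xi_1,\dots,\xi_j$, $z_0,\dots,z_{j-1}$ and the vectors $h_i$. The $h_i$ involve $z_j$ only through $D_jz_j$. ∎

Every pre-activation is therefore a multiple of the true hidden vector plus a multiple of white noise. It remains to control two scalars per layer.

### 3.2 Reversibility at Every Depth

Our first main result says that the top layer receives almost what it would receive from the true vector $h_{\ell-1}$. The proof is in Appendix A.

**Theorem 3.1.** *There are absolute constants $C,c>0$ with the following property. Suppose that $\varepsilon_j\le c$ for $1\le j<\ell$. Put $\Lambda=e^{CS}$ for the plain network and $\Lambda=1$ for the normalized network. There are hidden-layer biases (respectively, multipliers $\lambda_j$) and a gain $\gamma>0$ with $|\log\gamma|\le CS$, depending only on $q$ and the $n_j,k_j$, such that the following holds.*

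*Let $h$ be any code, let $1\le t\le ck_{\ell-1}/\Lambda^2$, and put $\tau=\sqrt{t/k_{\ell-1}}$. With probability at least $1-Ce^{-t}$,*
$$\gamma^{-1}p_\ell=(1+\eta)\,h+(1+\eta')\sqrt{\frac2{qk_{\ell-1}}}\;\xi_\ell, \tag{8}$$
*where $|\eta|\le C\Lambda\tau$ and $|\eta'|\le C(\Lambda\tau+\varepsilon_{\ell-1})$.*

The hypothesis asks only that $k_{j-1}\ge c^{-2}k_j\log(en_j/k_j)$. For a fixed dropout rate, a constant expansion ratio suffices.

We take $c$ small enough that $|\eta|,|\eta'|\le1/2$. Since $S\le c(\ell-1)$ and $k_0/k_{\ell-1}\ge c^{-2(\ell-1)}$, a small $c$ also ensures $\Lambda\le(k_0/k_{\ell-1})^{1/100}$ for the plain network.

### 3.3 Reconstruction Bounds

Write $\hat h=\gamma^{-1}f_\ell$. The results of this subsection are proved in Appendix B.

**Corollary 3.2.** *In the setting of Theorem 3.1, take $b_\ell=3\gamma\lambda/\sqrt{k_{\ell-1}}$. Each of the following holds with probability at least $1-Ce^{-t}$.*

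*(a) If $\lambda=\sqrt{2L_\ell}$, then $\|\hat h-h\|\le C(\varepsilon_\ell+\Lambda\tau)$.*

*(b) If $\lambda=\sqrt{2(t+\log n_\ell)}$, then $\operatorname{supp}\hat h\subseteq\operatorname{supp}h$ and, for all $i$,*
$$|\hat h(i)-h(i)|\le C\Lambda\tau\,h(i)+C\lambda/\sqrt{k_{\ell-1}}.$$

For the normalized network these bounds do not involve the depth. For the plain network they give the conjecture.

**Corollary 3.3.** *Suppose that $\varepsilon_j\le c$ for $1\le j<\ell$, that $S\le S_0$, and that $k_{\ell-1}\ge C'\log N$, where $C'$ depends only on $S_0$. There are constant biases such that for every code, with probability at least $1-N^{-10}$, all coordinates satisfy*
$$|\hat h(i)-h(i)|\le C'\sqrt{\frac{\log N}{k_{\ell-1}}},\qquad |f_\ell(i)-h(i)|\le C'\Big(S\,h(i)+\sqrt{\frac{\log N}{k_{\ell-1}}}\Big).$$

At constant depth the condition on $S$ is automatic. Consider a code whose nonzero entries have order $k_\ell^{-1/2}$. The squared entrywise error of $\hat h$, relative to this size, is $O\big((k_\ell/k_{\ell-1})\log N\big)$, which is the one-layer rate. Without rescaling, the ratio $k_\ell/k_{\ell-1}$ is replaced by $\max_jk_j/k_{j-1}$. The remark closing Appendix C shows that nonnegative biases do shrink the signal in every hidden layer. The gain can also be absorbed into the constant $2/k_0$ in (1), with the biases rescaled accordingly.

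The probabilities above are over weights and masks. By Fubini's theorem and Markov's inequality, for any prior on codes, all but an $N^{-5}$ fraction of the weights succeed with probability $1-N^{-5}$ over the code and the masks. At a logarithmic cost, one draw of the weights and masks works for every code.

**Theorem 3.4.** *Use the network of Corollary 3.2(a), suppose that $k_\ell\le k_{\ell-1}$, and put*
$$T=\log(k_{\ell-1}/k_\ell)+\sum_{j=0}^\ell L_j=O(\log^2N).$$
*If $\Lambda^2k_\ell T/k_{\ell-1}$ is below a small absolute constant, then with probability at least $1-Ce^{-k_\ell T}$,*
$$\sup_{h\text{ a code}}\|\hat h-h\|\le C\Lambda\sqrt{k_\ell T/k_{\ell-1}}.$$

### 3.4 The Critical Expansion Ratio

We next show that the expansion hypothesis has the right order. Take $q=1$, and fix $\ell$, $\rho\in(0,1]$ and $R>0$. For $j<\ell$ let $k_j=\rho n_j\to\infty$, with $n_{j-1}/n_j\to R$ for $1\le j<\ell$. Define
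$$Z_{j+1}=\frac{\langle z_j,v_j\rangle}{\|v_j\|\sqrt{k_j/2}},$$
with $Z_{j+1}=0$ if $v_j=0$. By (7), $Z_\ell$ is the signal-to-noise ratio at the top layer, normalized so that it tends to $1$ for a one-layer network.

Let $z,\xi$ be independent $N(0,1)$ scalars. Write $\bar\Phi(\lambda)=\mathbb P(\xi>\lambda)$ and $\psi(\lambda)=\mathbb E(\xi-\lambda)_+^2$, and set
$$R_c(\rho)=\inf_{s>0,\ \lambda\in\mathbb R}\ \frac{\mathbb E(s|z|+\xi-\lambda)_+^2+(2/\rho-1)\psi(\lambda)}{\mathbb P(s|z|+\xi>\lambda)^2}. \tag{9}$$

**Theorem 3.5.** *We have $0<R_c(\rho)<\infty$, and the following hold.*

*(a) If $R>R_c(\rho)$, there is $Z_*>0$, depending only on $\rho$ and $R$, such that at every depth suitable constant biases give $Z_\ell\ge Z_*-o_{\mathbb P}(1)$.*

*(b) If $R<R_c(\rho)$, then for all scalar biases, even data-dependent ones,*
$$|Z_\ell|\le(R/R_c(\rho))^{(\ell-1)/2}+o_{\mathbb P}(1).$$

*(c) As $\rho\to0$, $R_c(\rho)=(\kappa_*+o(1))\log(1/\rho)$, where*
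$$\kappa_*=\min_{\theta>0}\kappa(\theta),\qquad\kappa(\theta)=\frac{\psi(\theta)}{\theta^2\bar\Phi(\theta)^2}.$$

Numerically, $\kappa_*\approx2.27$. The proof is in Appendix C.

### 3.5 Non-Gaussian Weights

Proposition 1 relies on rotation invariance. For other weights, such as random signs, we first identify the support and then estimate the values through a restricted isometry bound, as Gilbert et al. [2017] do for one convolutional layer. The additional point is that each layer multiplies the inherited relative error by a factor close to one. The proof is in Appendix D.

**Theorem 3.6.** *Let $q=1$, and let the weights be i.i.d., symmetric, of unit variance and of sub-Gaussian norm at most $K$. Put $\tilde\varepsilon_j=\sqrt{k_j\log N/k_{j-1}}$ and $\tilde S=\sum_{j=1}^\ell\tilde\varepsilon_j$. If $\tilde S\le c_K$, there are constant biases such that for every code, with probability at least $1-N^{-10}$,*
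$$\operatorname{supp}f_\ell\subseteq\operatorname{supp}h\qquad\text{and}\qquad\|f_\ell-h\|\le C_K\tilde S.$$

## 4 Conclusion

One pass through the transposed weights inverts the random generative model at any depth, provided that the layers expand by a factor of order $\log(en_j/k_j)$. In the proportional limit, the required expansion has a sharp threshold. For non-Gaussian weights we have proved only a Euclidean bound that sums over the layers, and entrywise or depth-free bounds remain open there. We also do not know whether the factor $T$ in Theorem 3.4 can be made independent of the depth.

# Appendix

## A Mathematical Analysis: Reversibility at Every Depth

**Theorem 3.1 (Restated in brief).** *If $\varepsilon_j\le c$ in the hidden layers and $1\le t\le ck_{\ell-1}/\Lambda^2$, then (8) holds with probability at least $1-Ce^{-t}$.*

*Proof.* We have $f_0=\alpha_0w_0$ with $\alpha_0=2\|h_1\|/k_0$. If all the $w_j$ are nonzero, (7) gives $p_j=\alpha_jw_j+\beta_j\xi_j$ for $1\le j<\ell$, where
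$$\alpha_j=\frac{\langle z_{j-1},v_{j-1}\rangle-\|v_{j-1}\|\zeta_j}{\|w_j\|},\qquad\beta_j=\|v_{j-1}\|. \tag{10}$$
Set $\alpha_j=0$ if $w_j=0$. We compare these scalars with a deterministic trajectory.

Let $\lambda_j=6\sqrt{L_j}$, $\sigma_0=0$ and $\xi_0=0$. Define recursively
$$\theta_j=\lambda_j\sigma_j,\qquad\bar v_j=q^{-1}Q_j\,r(w_j+\sigma_j\xi_j-\theta_j),$$
$$a_j=\mathbb E\langle z_j,\bar v_j\rangle,\qquad m_j=(\mathbb E\|\bar v_j\|^2)^{1/2},\qquad\sigma_{j+1}=\sqrt{k_{j+1}/2}\;m_j/a_j.$$

**Lemma A.1 (Reference trajectory).** *For $0\le j<\ell$ we have $0\le\theta_j\le12\varepsilon_j$ and*
$$a_j=\tfrac{k_j}2\,(1+O(\theta_j)),\qquad m_j=\sqrt{\tfrac{k_j}{2q}}\,(1+O(\theta_j)).$$

*Proof.* We use induction, starting from $\theta_0=0$. Let $e=r(w_j+\sigma_j\xi_j-\theta_j)-w_j$. By (4) and (5), $\mathbb E\|e\|^2\le C\theta_j^2k_j$. Given $D_j$, the vector $(I-D_j)z_j$ is centered and independent of $\bar v_j$. Hence
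$$a_j=\mathbb E\langle D_jz_j,w_j+e\rangle,\qquad m_j^2=q^{-1}\mathbb E\|w_j+e\|^2.$$
We have $\mathbb E\langle D_jz_j,w_j\rangle=\mathbb E\|w_j\|^2=k_j/2$ and $\mathbb E\|D_jz_j\|^2=k_j$. The Cauchy–Schwarz and triangle inequalities give the two estimates. Therefore, for small $c$,
$$\sigma_{j+1}=\sqrt{k_{j+1}/(qk_j)}\,(1+O(\theta_j))\in\big(0,\,2\sqrt{k_{j+1}/k_j}\,\big],$$
and so $\theta_{j+1}\le12\varepsilon_{j+1}$. ∎

Define
$$\bar\alpha_0=\frac2{k_0}\prod_{i=1}^{\ell-1}\sqrt{\frac2{k_i}},\qquad\bar\alpha_{j+1}=\frac{\bar\alpha_ja_j}{\sqrt{k_{j+1}/2}},\qquad\gamma=\bar\alpha_{\ell-1}a_{\ell-1}=\prod_{j=0}^{\ell-1}\frac{2a_j}{k_j}.$$
Lemma A.1 gives $|\log\gamma|\le CS$. The plain network uses $b_j=\theta_j\bar\alpha_j$, and the normalized network uses $b_j=\lambda_j\beta_j$.

Put $t_j=t+\ell-1-j$ and $\tau_j=\sqrt{t_j/k_j}$. Since $k_{j-1}\ge8k_j$ and $t_{j-1}\le2t_j$, we have $\tau_{j-1}\le\tau_j/2$. Thus $\sum_{j<\ell}\tau_j\le2\tau$ and $t_j\le k_j$. Let $d_j=v_j-\alpha_j\bar v_j$.

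**Lemma A.2 (Concentration).** *With probability at least $1-Ce^{-t}$, the following hold for all $0\le j<\ell$.*

1. *The quantities $\|w_j\|$, $\langle z_j,\bar v_j\rangle$ and $\|\bar v_j\|$ equal $\sqrt{k_j/2}$, $a_j$ and $m_j$, respectively, up to factors $1+O(\tau_j)$.*
2. *The quantities $\operatorname{tr}D_j$, $\|D_jz_j\|^2$ and $\|(|\xi_j|-\lambda_j/4)_+\|^2$ are at most $Ck_j$.*
3. *We have $|\zeta_{j+1}|\le\sqrt{2t_j}$ and $|\langle(I-D_j)z_j,d_j\rangle|\le\sqrt{2t_j}\,\|d_j\|$.*

*Proof.* After squaring the norms, each quantity in items 1 and 2 is a sum of $n_j$ i.i.d. terms. Entrywise, $0\le\bar v_j\le2w_j+2(\xi_j-\lambda_j)_+$. Also $e^{-\lambda_j^2/32}\le\rho_j$. By (5), each term therefore has $m$-th absolute moment at most $\rho_jC^mm!$, and we apply (6) with $t_j$.

For item 3, $\zeta_{j+1}$ is standard Gaussian. As in Proposition 1, $d_j$ depends on $z_j$ only through $D_jz_j$, so the inner product is conditionally centered Gaussian with variance at most $\|d_j\|^2$. The failure probabilities sum to at most $C\sum_je^{-t_j}\le Ce^{-t}$. ∎

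We work on this event, on which all the $w_j$ are nonzero. As long as $\alpha_j,\beta_j>0$, write
$$\alpha_j=\bar\alpha_je^{g_j},\qquad\beta_j/\alpha_j=\sigma_je^{y_j},\qquad b_j/\alpha_j=\theta_je^{y_j'}.$$
Then $y'_j=-g_j$ in the plain network and $y'_j=y_j$ in the normalized network. For $j=0$ we use only the first equation and put $y_0=y_0'=0$. By item 1,
$$g_0=\sum_{i=1}^{\ell-1}\log\frac{\|w_i\|}{\sqrt{k_i/2}}=O(\tau).$$

**Lemma A.3 (Stability).** *Suppose that $|g_j|,|y_j|\le1/4$, and let $\Delta_j=\theta_j(|y_j|+|y'_j|)+\tau_j$. Then*
$$\langle z_j,v_j\rangle-\|v_j\|\zeta_{j+1}=\alpha_ja_j(1+O(\Delta_j)),\qquad\|v_j\|=\alpha_jm_j(1+O(\Delta_j)).$$

*Proof.* We have $d_0=0$. For $j\ge1$, drop the index and compare, in one coordinate,
$$f/\alpha=r(w+\sigma e^{y}\xi-\theta e^{y'})\qquad\text{with}\qquad r(w+\sigma\xi-\theta).$$
If $w=0$ and $|\xi|\le\lambda/2$, both vanish, because $e^{y-y'}\le e^{1/2}<2$. Otherwise they differ by at most $C(|y|+|y'|)\,\sigma(\lambda+|\xi|)$, and in that case
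$$\lambda+|\xi|\le2\lambda\,\mathbf 1\{w>0\}+6(|\xi|-\lambda/4)_+.$$
Item 2 now gives
$$\|d_j\|\le C\alpha_j\theta_j(|y_j|+|y'_j|)\sqrt{k_j}.$$
Items 2 and 3 give $|\langle z_j,d_j\rangle|\le C\sqrt{k_j}\,\|d_j\|$. Substitute $v_j=\alpha_j\bar v_j+d_j$ and use item 1 and Lemma A.1. The remaining term satisfies $\|v_j\||\zeta_{j+1}|\le C\alpha_j\sqrt{k_jt_j}=O(\tau_j)\alpha_ja_j$. ∎

For $j+1<\ell$, Lemma A.3, (10) and item 1 show that $\alpha_{j+1},\beta_{j+1}>0$ and
$$|g_{j+1}-g_j|+|y_{j+1}|\le C\theta_j(|y_j|+|y'_j|)+C\tau_{j+1}.$$
Let $\delta_j=|g_j|+|y_j|$. In the plain network,
$$\delta_{j+1}\le(1+C\theta_j)\delta_j+C\tau_{j+1}.$$
In the normalized network, for small $c$,
$$\delta_{j+1}\le|g_j|+2C\theta_j|y_j|+C\tau_{j+1}\le\delta_j+C\tau_{j+1}.$$
In both cases $\delta_{j+1}\le C\Lambda\tau\le C\sqrt c\le1/4$. By induction, the hypothesis of Lemma A.3 holds at every layer.

Finally, (7) and Lemma A.3 at $j=\ell-1$ give
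$$p_\ell=\gamma e^{g_{\ell-1}}\Big[(1+O(\Delta_{\ell-1}))\,h+(1+O(\Delta_{\ell-1}))\,\frac{m_{\ell-1}}{a_{\ell-1}}\,\xi_\ell\Big].$$
Here $|g_{\ell-1}|+\Delta_{\ell-1}\le C\Lambda\tau$, and Lemma A.1 gives $m_{\ell-1}/a_{\ell-1}=\sqrt{2/(qk_{\ell-1})}\,(1+O(\varepsilon_{\ell-1}))$. This is (8). ∎

## B Mathematical Analysis: Reconstruction Bounds

*Proof of Corollary 3.2.* The coefficient of $\xi_\ell$ in (8) lies between $0$ and $3/\sqrt{k_{\ell-1}}$. Applying (4) with $w=(1+\eta)h(i)$ gives
$$|\hat h(i)-h(i)|\le|\eta|\,h(i)+\frac3{\sqrt{k_{\ell-1}}}\Big(2\lambda\,\mathbf 1\{h(i)>0\}+(|\xi_\ell(i)|-\lambda)_+\Big).$$
In case (a), $\|(|\xi_\ell|-\lambda)_+\|$ is a $1$-Lipschitz function of $\xi_\ell$, with mean at most $\sqrt{k_\ell}$ by (5). It is therefore at most $\sqrt{k_\ell}+\sqrt{2t}$ with probability at least $1-e^{-t}$. In case (b), $\|\xi_\ell\|_\infty\le\lambda$ with probability at least $1-2e^{-t}$, and then the last term vanishes. ∎

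*Proof of Corollary 3.3.* Apply Corollary 3.2(b) with $t$ a sufficiently large constant multiple of $\log N$. Use $h(i)\le1$, $\Lambda\le e^{CS_0}$ and $|\gamma-1|\le CSe^{CS_0}$. ∎

*Proof of Theorem 3.4.* With probability at least $1-\sum_{j<\ell}e^{-k_j}\ge1-Ce^{-k_{\ell-1}}$, every layer satisfies
$$\|W_j\|\le\sqrt{n_j}+\sqrt{n_{j+1}}+\sqrt{2k_j}.$$
The map $h_{j+1}\mapsto h_j$ is $(2\|W_j\|/k_j)$-Lipschitz. In either network, $f_j\mapsto f_{j+1}$ is $2(\|W_j\|+6\sqrt{L_{j+1}n_{j+1}})$-Lipschitz. Since $n_j\le k_je^{L_j}$ and $n_{j+1}\le k_je^{L_{j+1}}$, the product of these two constants is at most $e^{C(L_j+L_{j+1})}$. Also $\gamma^{-1}\le e^{C\ell}$. Hence $h\mapsto\hat h-h$ is $e^{C_1T}$-Lipschitz for an absolute constant $C_1$.

Let $\delta=e^{-C_1T}\sqrt{k_\ell/k_{\ell-1}}$. The set of codes contains a $\delta$-net of size at most
$$\binom{n_\ell}{k_\ell}(3/\delta)^{k_\ell}\le e^{C_2k_\ell T}.$$
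The biases in Corollary 3.2(a) depend on neither $h$ nor $t$. Apply that corollary to each net point with $t=(C_2+1)k_\ell T$, which the hypothesis permits, and take a union bound. Since $\varepsilon_\ell\le\tau$, the error on the net is at most $C\Lambda\tau$. Passing to an arbitrary code adds at most $\sqrt{k_\ell/k_{\ell-1}}$. ∎

## C Mathematical Analysis: The Critical Expansion Ratio

**Theorem 3.5 (Restated in brief).** *The signal survives every depth if $R>R_c(\rho)$ and decays exponentially if $R<R_c(\rho)$. Moreover, $R_c(\rho)\sim\kappa_*\log(1/\rho)$.*

*Proof.* Let $d$ be Bernoulli$(\rho)$, independent of the scalars $z,\xi$, and let $w=d\,r(z)$. For real $s,\lambda$, define
$$F=r(sw+\xi-\lambda),\qquad\Gamma(s,\lambda)=\sqrt{2/\rho}\ \frac{\mathbb E\,zF}{(\mathbb EF^2)^{1/2}}.$$
Gaussian integration by parts in $z$, and conditioning on whether $w>0$, give
$$\mathbb E\,zF=\tfrac{\rho s}2\,\mathbb P(s|z|+\xi>\lambda),\qquad\mathbb EF^2=\tfrac\rho2\,\mathbb E(s|z|+\xi-\lambda)_+^2+(1-\tfrac\rho2)\psi(\lambda). \tag{11}$$
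So the quotient in (9) equals $s^2/\Gamma(s,\lambda)^2$. Also $\mathbb E\,zF=\mathbb E\,dzF\le\mathbb E\,wF$, so $\Gamma\le1$ by Cauchy–Schwarz.

Put $\mu=\lambda/\sqrt{1+s^2}$. For $s>0$ we have $\mathbb P(s|z|+\xi>\lambda)\le2\bar\Phi(\mu)$ and $\mathbb E(s|z|+\xi-\lambda)_+^2\ge(1+s^2)\psi(\mu)$. Hence
$$\frac{s^2}{\Gamma(s,\lambda)^2}\ge\frac{(1+s^2)\,\psi(\mu)}{4\bar\Phi(\mu)^2}. \tag{12}$$
Since $\bar\Phi(\mu)=\mathbb E\,\xi(\xi-\mu)_+\le\sqrt{\psi(\mu)}$, we get $1/4\le R_c<\infty$.

For $1\le j<\ell$, let $F_j=r(sw_j+\xi_j-\lambda)$ and
$$\hat\Gamma_j(s,\lambda)=\frac{\langle z_j,F_j\rangle}{\|F_j\|\sqrt{k_j/2}},$$
with value $0$ if $F_j=0$.

**Lemma C.1 (Uniform limit).** *For every $M\ge1$, $\Gamma$ is uniformly continuous on $[-M,M]\times\mathbb R$, and $\hat\Gamma_j\to\Gamma$ uniformly on this set in probability.*

*Proof.* On compact sets this is the uniform law of large numbers: $zF$ and $F^2$ are continuous in $(s,\lambda)$ with integrable envelopes, and $\mathbb EF^2>0$.

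If $\lambda\ge\lambda_0$, then $F_j$ is supported on $J=\{i:Mw_j(i)+\xi_j(i)>\lambda_0\}$. By Cauchy–Schwarz,
$$\hat\Gamma_j^2\le\frac2{k_j}\sum_{i\in J}z_j(i)^2\ \longrightarrow\ \frac2\rho\,\mathbb E\,z^2\mathbf 1\{Mw+\xi>\lambda_0\},$$
and this limit tends to $0$ as $\lambda_0\to\infty$.

If $\lambda\le-\lambda_0$, then $F_j/|\lambda|$ is within $(M\|w_j\|+\|\xi_j\|)/\lambda_0$ of the all-ones vector. The inner product of that vector with $z_j$ is $O_{\mathbb P}(\sqrt{n_j})$. So $|\hat\Gamma_j|\le CM/(\lambda_0\sqrt\rho)+o_{\mathbb P}(1)$, uniformly in this range.

The same two estimates in $L^2$ show that $\Gamma\to0$ as $|\lambda|\to\infty$, uniformly for $|s|\le M$. Letting $\lambda_0\to\infty$ proves both claims. ∎

We have $Z_1\to1$, and all $|Z_j|\le2/\sqrt\rho$ with probability tending to one. When $v_{j-1}\ne0$ and $h_j\neq0$, (7) gives
$$Z_{j+1}=\hat\Gamma_j\Big(\hat s_j,\frac{b_j}{\|v_{j-1}\|}\Big),\qquad\hat s_j=\frac{Z_j\sqrt{k_{j-1}/2}-\zeta_j}{\|w_j\|}=\sqrt R\,Z_j+o_{\mathbb P}(1). \tag{13}$$
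The event $h_j=0$ has vanishing probability. When $v_{j-1}=0$, the vector $v_j$ has equal entries and $Z_{j+1}=o_{\mathbb P}(1)$.

*Part (b).* By (9) and (11), $0\le\Gamma(s,\lambda)\le s/\sqrt{R_c}$ for all $s\ge0$ and all $\lambda$. Lemma C.1, (13) and induction give
$$-o_{\mathbb P}(1)\le Z_j\le(R/R_c)^{(j-1)/2}+o_{\mathbb P}(1).$$

*Part (a).* We need to know that a stronger signal is never a disadvantage. The comparison of quantiles below is the dispersive ordering of Lewis and Thompson [1981].

**Lemma C.2 (Monotonicity).** *If $s\ge s_*>0$ and $\lambda_*\in\mathbb R$, there is $\lambda$ with $\Gamma(s,\lambda)\ge\Gamma(s_*,\lambda_*)$.*

*Proof.* Choose $\lambda$ so that
$$\mathbb P(s|z|+\xi>\lambda)=\mathbb P(s_*|z|+\xi>\lambda_*)=:P.$$
Then $\lambda\ge\lambda_*$. Let $H_s$ be the distribution function of $Y_s=|z|+\xi/s$. By (11),
$$\frac{P^2}{\Gamma(s,\lambda)^2}=\int_{1-P}^1\big(H_s^{-1}(u)-H_s^{-1}(1-P)\big)^2du+\Big(\frac2\rho-1\Big)\frac{\psi(\lambda)}{s^2}.$$
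The second term is at most its value at $(s_*,\lambda_*)$.

For the first term, note that $H_s'$ is a convolution of log-concave densities, so it is log-concave. It is also smooth and positive. Hence $J_s=H_s'\circ H_s^{-1}$ is concave, since its derivative $(\log H_s')'\circ H_s^{-1}$ is nonincreasing. Now $Y_{s_*}$ has the law of $Y_s+V$ for an independent Gaussian $V$. By Jensen's inequality,
$$H_{s_*}'(y)=\mathbb E\,J_s(H_s(y-V))\le J_s(H_{s_*}(y)).$$
Thus $J_{s_*}\le J_s$. Since $(H_s^{-1})'=1/J_s$, the integral is also at most its value at $s_*$. ∎

If $R>R_c$, choose $s_*>0$ and $\lambda_*$ with $\sqrt R\,\Gamma(s_*,\lambda_*)>s_*$. Set $Z_*=\Gamma(s_*,\lambda_*)\in(0,1]$, and start from $s_1=\sqrt R>s_*$. Given $s_j\ge s_*$, Lemma C.2 provides $\lambda_j$ with $\Gamma(s_j,\lambda_j)\ge Z_*$. Then $s_{j+1}:=\sqrt R\,\Gamma(s_j,\lambda_j)>s_*$.

By (13), $Z_{j+1}\to\Gamma(s_j,\lambda_j)$ for all $j$, provided that $b_j/\|v_{j-1}\|\to\lambda_j$ for all $j$. Constant biases achieve this. Indeed, $\|v_0\|$ is a deterministic number times $1+o_{\mathbb P}(1)$. The same then holds inductively for
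$$\|v_j\|=\|v_{j-1}\|\,(n_j\mathbb EF^2)^{1/2}(1+o_{\mathbb P}(1)),$$
where $F$ is evaluated at $(s_j,\lambda_j)$.

*Part (c).* Let $L=\log(1/\rho)\to\infty$. Since $\psi(\theta)\ge\bar\Phi(\theta+1)$, the function $\kappa(\theta)$ tends to infinity at both ends of $(0,\infty)$, so its minimum is attained. If $s\to\infty$ and $\lambda/s\to\theta\in[0,\infty)$, then $Y_s\to|z|$ in $L^2$, and
$$\frac{\mathbb E(s|z|+\xi-\lambda)_+^2}{\mathbb P(s|z|+\xi>\lambda)^2}=(1+o(1))\,\frac{s^2\psi(\theta)}{2\bar\Phi(\theta)^2}. \tag{14}$$

For the upper bound, let $\theta$ minimize $\kappa$, and take $\lambda=\sqrt{2L}$ and $s=\lambda/\theta$. By (5), $(2/\rho)\psi(\lambda)\le2$. So (14) gives $R_c\le(\kappa_*+o(1))L$.

For the lower bound, take pairs $(s,\lambda)$ whose quotient in (9) is at most $R_c+1=O(L)$. Then $\psi(\lambda)=O(\rho L)$, which forces $\lambda\ge\sqrt{(2-o(1))L}$. Pass to a subsequence along which $\lambda/s\to\theta\in[0,\infty]$.

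- If $\theta=0$, then $s^2/L\to\infty$, and (14) contradicts the bound $O(L)$.
- If $\theta=\infty$, then $\mu\to\infty$. The right side of (12) equals $\lambda^2\kappa(\mu)/4$, which again contradicts that bound.
- If $0<\theta<\infty$, then (14) is at least $(\kappa(\theta)-o(1))L$.

Hence $R_c\ge(\kappa_*-o(1))L$. ∎

We close with a remark on the gain. If $b_j/\|v_{j-1}\|\to\lambda_j\in\mathbb R$ in every hidden layer, then (7) and (11) give
$$\langle p_\ell,h\rangle\ \longrightarrow\ \prod_{j=1}^{\ell-1}\mathbb P(s_j|z|+\xi>\lambda_j),$$
where $s_1=\sqrt R$ and $s_{j+1}=\sqrt R\,\Gamma(s_j,\lambda_j)\le\sqrt R$. For nonnegative biases each factor is at most $1-\arctan(R^{-1/2})/\pi$. The signal therefore shrinks in every hidden layer, however sparse the code is, and $\gamma$ corrects for this.

## D Mathematical Analysis: Non-Gaussian Weights

**Theorem 3.6 (Restated in brief).** *For symmetric sub-Gaussian weights with $\tilde S\le c_K$, with probability at least $1-N^{-10}$ the output is supported within $\operatorname{supp}h$ and has error at most $C_K\tilde S$.*

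*Proof.* Constants may now depend on $K$. Put
$$\Omega_j=\operatorname{supp}h_j,\qquad\nu_j=\prod_{i=j}^{\ell-1}\sqrt{2/k_i}\quad(\nu_\ell=1),\qquad b_j=C_1\nu_j\sqrt{\log N/k_{j-1}},$$
with $C_1$ fixed below. Let $U_j$ be the submatrix of $W_j$ with rows $\Omega_j$ and columns $\Omega_{j+1}$. We identify vectors supported on $\Omega_j$ with their restrictions, so that $h_j=(2/k_j)U_jh_{j+1}$.

**Lemma D.1 (Restricted isometry).** *With probability at least $1-N^{-11}$, for all $j<\ell$ we have $|\Omega_j|\le2k_j$, $\nu_j/2\le\|h_j\|\le2\nu_j$, and*
$$\|U_j\|\le(1+C\tilde\varepsilon_{j+1})\sqrt{k_j/2},\qquad\|U_j^Th_j-h_{j+1}\|\le C\tilde\varepsilon_{j+1}\nu_{j+1}.$$

*Proof.* We proceed from the top down. The hypothesis gives $k_j\ge c_K^{-2}\log N$ for $j<\ell$, so (6) yields $|\Omega_j|\le\operatorname{tr}D_j\le2k_j$.

Condition on the layers above, with $h_{j+1}\neq0$ and $|\Omega_{j+1}|\le2k_{j+1}$. Let $u=u_{j+1}$, and let $\omega_a$ be the rows of $W_j$ restricted to $\Omega_{j+1}$. Then
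$$M:=\frac2{k_j}U_j^TU_j=\frac2{k_j}\sum_aD_j(a,a)\,\mathbf 1\{\langle\omega_a,u\rangle>0\}\,\omega_a\omega_a^T.$$
By symmetry, $\mathbb EM=\mathbb E\,\mathbf 1\{\langle\omega_1,u\rangle\ne0\}\,\omega_1\omega_1^T$. Hence $0\preceq\mathbb EM\preceq I$ and $(\mathbb EM)u=u$.

Apply (6) to the quadratic form of $M$ at each point of a $1/4$-net of the unit sphere, of size at most $9^{2k_{j+1}}$, with $t=C(k_{j+1}+\log N)\le k_j$. This gives $\|M-\mathbb EM\|\le C\tilde\varepsilon_{j+1}$. The total failure probability is at most $N^{-12}$ per layer, and the bound on $\|U_j\|$ follows.

Next,
$$\|h_j\|^2=\tfrac2{k_j}h_{j+1}^TMh_{j+1}=\tfrac2{k_j}\|h_{j+1}\|^2(1+O(\tilde\varepsilon_{j+1})).$$
Multiplying over the layers gives the bounds on $\|h_j\|$, because $\tilde S$ is small. The last claim follows from $U_j^Th_j=Mh_{j+1}$. ∎

**Lemma D.2 (Identification).** *With probability at least $1-N^{-11}$, for all $j<\ell$, the bound $\|f_j\|\le3\nu_j$ implies $\operatorname{supp}f_{j+1}\subseteq\Omega_{j+1}$.*

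*Proof.* Condition on the layers above $W_j$. The columns of $W_j$ outside $\Omega_{j+1}$ affect neither $x$ nor $f_j$, so they are independent of $f_j$. The sub-Gaussian tail bound and a union bound give
$$|p_{j+1}(i)|\le C\sqrt{\log N}\,\|f_j\|\qquad\text{for all }j\text{ and all }i\notin\Omega_{j+1}.$$
If $\|f_j\|\le3\nu_j=3\sqrt{2/k_j}\,\nu_{j+1}$, this is at most $b_{j+1}$ once $C_1\ge3\sqrt2\,C$. ∎

Work on both events and put $\delta_j=\|f_j-h_j\|/\nu_j$, so that $\delta_0=0$. Suppose that $\operatorname{supp}f_j\subseteq\Omega_j$ and $\delta_j\le1$. Then $\|f_j\|\le3\nu_j$, so $\operatorname{supp}f_{j+1}\subseteq\Omega_{j+1}$. Since $r$ is $1$-Lipschitz and fixes $h_{j+1}$,
$$\|f_{j+1}-h_{j+1}\|\le\|U_j\|\,\|f_j-h_j\|+\|U_j^Th_j-h_{j+1}\|+b_{j+1}\sqrt{|\Omega_{j+1}|}.$$
Dividing by $\nu_{j+1}=\sqrt{k_j/2}\,\nu_j$ gives
$$\delta_{j+1}\le(1+C\tilde\varepsilon_{j+1})\,\delta_j+C\tilde\varepsilon_{j+1}.$$
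Hence $1+\delta_{j+1}\le e^{C\tilde S}\le2$ for small $c_K$, which closes the induction. At the top layer, $\|f_\ell-h\|=\delta_\ell\le C_K\tilde S$. ∎
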